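# Testing the uniformity of an $L_\infty$ random geometric graph against fine grids and periodic patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random geometric graph reveals its edges but not the positions of its nodes, so fine features of the node distribution may be lost. How fine must a grid be before nodes drawn from it produce the same graph as uniform nodes? We answer this question for the $L_\infty$ model on the torus of fixed dimension $m$, with $n$ nodes, an unknown radius $r$ satisfying $\limsup r<1/20$, and diverging average degree. Suppose the coordinates of the nodes are i.i.d. from a distribution of period $1/K$, where $rK\to\infty$. The critical frequency is $K^*=n^{5/4}r^{m-1}$. If $K/K^*\to\infty$, then for every such distribution the graph is within $o(1)$ in total variation of the uniform model with the same edge probability. If $K/K^*\to0$, a test based on the number of maximal cliques detects the grid. It also detects every periodic pattern for which an explicit contrast parameter stays away from zero. Patterns of zero contrast give exactly the law of a uniform graph.

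## 1. Introduction

Many networks are shaped by a hidden space in which nearby nodes are linked. The random geometric graph (RGG) is the basic model for them [11, 13]. Nodes are sampled independently from a distribution $F$, and two nodes are joined when their distance is at most $r$. Much of the statistical work on RGGs asks what the edges say about the hidden space. For example, [3, 7] study whether geometry can be detected at all, and [10] reconstructs the positions of the nodes.

One may also ask whether $F$ is uniform. Tests that use the observed positions were developed in [12]. Yuan [18] proposed a test that uses only the adjacency matrix $A$ of an RGG on the $L_\infty$ torus. It estimates
$$\Gamma_n=\mathbb E[A_{12}A_{23}A_{34}]\,\mathbb E[A_{12}]-\mathbb E[A_{12}A_{23}]^2,$$
and is consistent against each fixed nonuniform continuous density when $r\to0$ and $nr^m\to\infty$.

However, the most familiar substitute for the uniform distribution is not covered by this result. Positions that are simulated or stored with finite precision lie on a grid, say with $K$ points per axis. The uniform distribution on the grid is singular with respect to Lebesgue measure, so a single observed position would expose it. Yet the edges of any forest are independent under this distribution, and hence $\Gamma_n=0$.

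Grids are also a standard device in proofs about RGGs [6, 8]. The usual way to pass between the two models, as in [6], is to take the mesh so small that rounding changes no edge. In our setting this argument needs $K\gg n^2r^{m-1}$.

This suggests the question of the true resolution of the graph: which grids, and more generally which periodic patterns, can be told apart from the uniform distribution? To our knowledge it has not been studied. We consider nodes with i.i.d. coordinates of period $1/K=o(r)$, for fixed $m$, a small unknown radius and diverging average degree. We show that the threshold is
$$K^*=n^{5/4}r^{m-1}.$$
When $K\gg K^*$, no test detects any such pattern. When $K\ll K^*$, counting maximal cliques detects every pattern of nonvanishing contrast, including the grid.

The threshold differs from both obvious guesses. Moving a uniform node by $o(1/(nr^{m-1}))$ typically changes none of its edges, yet the graph detects a mesh almost $n^{1/4}$ times finer than that. On the other hand, rounding to a grid with $K^*$ points per axis changes about $n^{3/4}$ edges on average, yet slightly finer rounding cannot be detected.

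Section 2 gives the model and the hypotheses. Section 3 states the results, describes the test and works out two examples. Section 4 contains the proofs.

**Notation:** The symbols $O,o,\Theta,O_P,o_P$ have their usual meanings as $n\to\infty$. The dimension $m$ is fixed, and $C$ denotes a constant that depends at most on $m$. We write $(n)_j=n(n-1)\cdots(n-j+1)$. For laws $P,Q$ on a finite set, $\mathrm{TV}(P,Q)=\frac12\sum|P-Q|$ and $H^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. The affinity $1-H^2/2$ is multiplicative over products, $H^2$ is subadditive over products, and
$$\mathrm{TV}^2\le 1-(1-H^2/2)^2\le H^2.$$

## 2. Model and hypotheses

Let $d$ be the distance on the circle $\mathbb T=\mathbb R/\mathbb Z$. We use the model of [18].

**Definition 2.1.** Let $X_1,\dots,X_n$ be i.i.d. with distribution $F$ on $\mathbb T^m$. Then $\mathcal G_{n,m}(r,F)$ is the law of the graph with
$$A_{ij}=\mathbf 1\Big[\max_{k\le m}d(X_{ik},X_{jk})\le r\Big],\qquad i\ne j.$$

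**Definition 2.2.** A distribution $\mu$ on $\mathbb T$ is *$K$-periodic* if it is the law of $(J+Y)/K$, where $J$ is uniform on $\{0,\dots,K-1\}$ and $Y\in[0,1)$ is independent of $J$. The law of $Y$ is called the *pattern*.

The pattern is arbitrary and need not have a density. The choice $Y=0$ gives the grid. Let $F_0$ be the uniform distribution on $\mathbb T^m$. Given $A\sim\mathcal G_{n,m}(r,F)$, we test
$$H_0:F=F_0\qquad\text{against}\qquad H_1:F=\mu^{\otimes m}\text{ with }\mu\text{ nonuniform and }K\text{-periodic}.$$
The radius is unknown under both hypotheses, and $r$, $K$ and the pattern may depend on $n$. Throughout we assume
$$r\le 1/20,\qquad rK\ge20. \tag{1}$$
Most asymptotic statements also require
$$\limsup r<1/20,\qquad nr^m\to\infty. \tag{2}$$
Condition (2) includes the regime of [18], as well as small fixed radii.

## 3. The detection threshold and the proposed test

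We first identify the uniform model that competes with a given pattern. For i.i.d. $\xi_1,\xi_2,\xi_3\sim\mu$, define the *effective radius* $\rho$ and the *contrast* $v$ by
$$\rho=\tfrac12\mathbb P\big(d(\xi_1,\xi_2)\le r\big),\qquad v=K^2\Big\{\tfrac13\mathbb P\Big(\max_{i,j}d(\xi_i,\xi_j)\le r\Big)-\rho^2\Big\}.$$
The edge probability of $\mathcal G_{n,m}(r,\mu^{\otimes m})$ is $p=(2\rho)^m$.

**Proposition 3.1.** *Under (1), we have $|\rho-r|\le1/K$ and $0\le v\le1/4$. The contrast depends only on the pattern and the fractional part of $rK$. For $n\ge3$, the law $\mathcal G_{n,m}(r,\mu^{\otimes m})$ equals $\mathcal G_{n,m}(r',F_0)$ for some $r'$ if and only if $v=0$, and then $r'=\rho$.*

Thus some condition on the contrast is necessary for detection. Put
$$\mathrm{TV}_n=\mathrm{TV}\big(\mathcal G_{n,m}(r,\mu^{\otimes m}),\ \mathcal G_{n,m}(\rho,F_0)\big).$$
The next theorem shows that sufficiently fine patterns are invisible, whatever their contrast.

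**Theorem 3.2.** *Suppose (1) holds and $nr^m\ge1$. For every $K$-periodic $\mu$,*
$$\mathrm{TV}_n\le C\,(K^*/K)^2 .$$
*Moreover, if $\liminf K/K^*>0$, then $\limsup \mathrm{TV}_n<1$.*

The proof reveals each position up to a small multiple of $1/(nr^{m-1})$. The edges that remain undecided then fall into small independent clusters. In each cluster, the choice of $\rho$ cancels the first-order effect of the pattern, as in Sheppard's correction for rounded data [14]. What remains has order $(nr^{m-1}/K)^2$. Combining order $n$ clusters multiplies this by $\sqrt n$, which gives the exponent $5/4$.

To match this bound we need a statistic that responds to a few nodes near the boundary of a neighborhood. Let $\kappa_n$ be the number of maximal cliques with at least two nodes. For $m=1$, it essentially counts the runs of left and right endpoints of the arcs $[X_i,X_i+r]$, so it is a relative of the Wald–Wolfowitz statistic [16]. Maximal cliques were used in [2] to encode one-dimensional RGGs, and their number in the Euclidean plane was estimated in [17].

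The null mean of $\kappa_n$ is explicit. Let $B_{m,j}$ be the number of partitions of $\{\pm1,\dots,\pm m\}$ into $j$ blocks in which $k$ and $-k$ never share a block. Put $\pi_\pm(x)=\prod_k(1\pm x_k)$ and $q=p/2^m$, and define
$$M_n(p)=\sum_{j=2}^{2m}B_{m,j}(n)_j\,q^{j-1}\int_{[0,1]^m}\pi_-^{\,j-2}\big\{1-q(\pi_+-\pi_-)\big\}^{n-j}dx. \tag{3}$$
For instance, $M_n(p)=\frac n2\{1-(1-p)^{n-1}\}$ when $m=1$. Write
$$\nu=n\rho^{m-1},\qquad\lambda=n\rho^m,\qquad\varepsilon=\nu/K,\qquad\eta=\min(1,\varepsilon^2).$$

**Proposition 3.3.** *Let $A\sim\mathcal G_{n,m}(r,\mu^{\otimes m})$ with $\mu$ being $K$-periodic. Suppose (2) holds and $rK\to\infty$. Then $M_n(p)=(2^{-m}+o(1))n\lambda^{m-1}$, and $\mathbb E\kappa_n=M_n(p)$ if $\mu$ is uniform. In general,*
$$\frac{\mathbb E\kappa_n}{M_n(p)}=(1-D)^m+o(\eta),\qquad \operatorname{Var}\kappa_n\le(4m^2+o(1))\,n(np)^{2m-2}, \tag{4}$$
*for a number $D=D_n$ satisfying*
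$$\frac{\pi^2v\varepsilon^2}{\pi^2+\varepsilon^2}\le D\le\min(1,v\varepsilon^2). \tag{5}$$

In particular, when $\varepsilon\to0$ the pattern lowers the expected number of maximal cliques by the fraction $(mv+o(1))\varepsilon^2$. This leads to the statistic
$$Z_n=\frac{M_n(\bar A_n)-\kappa_n}{2m\sqrt n\,(n\bar A_n)^{m-1}},\qquad \bar A_n=\frac1{n(n-1)}\sum_{i\ne j}A_{ij},$$
with $Z_n=0$ for the empty graph.

| Algorithm 1: The maximal clique test |
|:--|
| *Input:* the adjacency matrix $A$, the dimension $m$ and a level $\alpha\in(0,1)$. |
| 1. Count the edges and the maximal cliques, and compute $Z_n$. |
| 2. Reject $H_0$ if $Z_n\ge\alpha^{-1/2}$. |

The test does not use $r$, $K$ or the pattern. Under the model $\kappa_n\le n^m$ (see Section 4.3), so the cliques can be listed in polynomial time by the algorithm of [15].

**Theorem 3.4.** *Suppose (2) holds.*

*(i) Under $H_0$, $\limsup\mathbb P(Z_n\ge\alpha^{-1/2})\le\alpha$.*

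*(ii) Under $H_1$, suppose $rK\to\infty$, $\liminf v>0$ and $K/K^*\to0$. Then $Z_n\to\infty$ in probability, so the power tends to one.*

Together these results determine the threshold, with no logarithmic gap.

**Theorem 3.5.** *Suppose (2) holds, $rK\to\infty$ and $\liminf v>0$. Then*
$$\mathrm{TV}_n\to1\iff \frac{K}{n^{5/4}r^{m-1}}\to0,\qquad\qquad \mathrm{TV}_n\to0\iff \frac K{n^{5/4}r^{m-1}}\to\infty.$$

The test is therefore rate-optimal, although its critical value is conservative. We do not treat periodic distributions with dependent coordinates, and we do not determine the threshold when $v$ is positive but tends to zero. If the radius is known, Theorem 3.2 gives a lower bound for testing only when $\rho=r$.

### 3.1. Two examples

*The grid.* If $Y=0$, the function $a$ of Section 4.1 is uniformly distributed between $\lfloor rK\rfloor/K$ and $(\lfloor rK\rfloor+1)/K$. By (6) below,
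$$\rho=\frac{\lfloor rK\rfloor+1/2}{K},\qquad v=\frac1{12}.$$
The contrast condition thus always holds. On the circle, the threshold in Theorem 3.5 is $n^{5/4}$ grid points for every radius satisfying (2).

*A smooth density.* Let $\mu$ have density $1+\cos(2\pi Kx)$, and put $s=\sin(\pi rK)$. Then $a$ is distributed as
$$r+\frac{s}{\pi K}\cos(2\pi K\xi+\pi rK),\qquad \xi\sim\mu,$$
so $v=s^2(1+s^2)/(4\pi^2)$. The contrast condition holds when $rK$ stays away from the integers.

When $rK$ is an integer, $v=0$. In that case the distribution function of $\mu$ commutes with the shift by $r$ and preserves adjacency. Maps of this kind are familiar from the study of infinite geometric graphs [1, 4].

## 4. Proofs

### 4.1. Proof of Proposition 3.1

Put $h=1/K$. Let $G^{-1}:[0,1)\to[0,1]$ be the quantile function of the pattern, and set
$$\varphi(u)=h\lfloor u/h\rfloor+h\,G^{-1}\big(u/h-\lfloor u/h\rfloor\big),\qquad u\in\mathbb R.$$
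From now on we take $X_{ik}=\varphi(U_{ik})$, with the $U_{ik}$ i.i.d. uniform on $[0,1)$. Define
$$T(u)=\sup\{w:\varphi(w)\le\varphi(u)+r\},\qquad T^-(w)=\inf\{u:\varphi(w)\le\varphi(u)+r\},$$
and let $a(u)=T(u)-u$ and $a^-(w)=w-T^-(w)$.

Each $g\in\{\varphi,T,T^-\}$ is nondecreasing and satisfies $g(u+h)=g(u)+h$. Hence $g(u)-u$ is $h$-periodic with oscillation at most $h$. For $g=\varphi$ this gives $|a-r|\le h$.

Call $u,w\in\mathbb R$ *close* if $|\varphi(u)-\varphi(w)|\le r$. This forces $|u-w|\le r+h<1/16$. Two nodes are adjacent exactly when, in every coordinate, their nearest lifts to $\mathbb R$ are close. Pairwise close points of the circle can be lifted together to pairwise close points of $\mathbb R$. Outside a null set, points $u<w$ are close if and only if $w<T(u)$, and if and only if $u>T^-(w)$.

Conditioning on the leftmost or rightmost point gives $\int_0^1a=\int_0^1a^-=\rho$. It also shows that three points are pairwise close with probability $3\int_0^1a^2$. Therefore
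$$v=K^2\int_0^1(a-\rho)^2,\qquad |a-\rho|\le h,\qquad|a^--\rho|\le h. \tag{6}$$
The bounds on $\rho$ and $v$ follow from $|a-r|\le h$ and the oscillation bound. The function $u\mapsto Ka(hu)$ depends only on the pattern and on $rK$, and it increases by one when $rK$ does. This proves the second assertion.

If $v=0$, then $T(u)=u+\rho$ almost everywhere, so the graph has law $\mathcal G_{n,m}(\rho,F_0)$. Conversely, suppose its law is $\mathcal G_{n,m}(r',F_0)$. The edge probability gives $r'=\rho$. The triangle probability then gives $(3\rho^2+3vh^2)^m=(3\rho^2)^m$, so $v=0$. ∎

### 4.2. Proof of Theorem 3.2

We build both models from the $U_{ik}$. The uniform model corresponds to replacing $\varphi$ by the identity and $r$ by $\rho$. Let $N$ be an integer and $\ell=1/N$, and suppose that
$$N\rho\ge10,\qquad N\rho-\lfloor N\rho\rfloor\in[1/12,1/6],\qquad \ell\ge5h. \tag{7}$$
Divide the circle into *cells* $[j\ell,(j+1)\ell)$. The distance between two cells is the circular distance between their left endpoints. Call two cells *critical* if their distance is within $2\ell$ of $\rho$. By (6), if the cells of two points are not critical, then the cells decide whether the points are close, in the same way in both models.

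**Lemma 4.1.** *Assume (7). Let $u_1,\dots,u_s$ be independent and uniform on given cells $[\alpha_i,\alpha_i+\ell)$. Let $\mathcal E$ be the set of pairs whose cells are critical. Record which pairs of $\mathcal E$ are close, and let $P$ and $Q$ be the laws of this record in the periodic and uniform models. Then*
$$H^2(P,Q)\le C_1^s(h/\ell)^4$$
*for an absolute constant $C_1\ge1$.*

*Proof.* All constants in this proof are absolute. Order each pair as $e=(i,j)$, and choose an integer $k_e$, so that
$$L_e(u)=\rho-k_e+u_i-u_j$$
satisfies $|L_e|\le3\ell$ on the box $I=\prod_i[\alpha_i,\alpha_i+\ell)$.

For any $u\in\mathbb R^s$, put $\sigma^Q_e(u)=1$ if $L_e(u)\ge0$, and put $\sigma_e^P(u)=1$ if $\varphi(u_j)-\varphi(u_i)\le r-k_e$. Otherwise let these signs be $-1$. Then $P$ and $Q$ are the laws of $\sigma^P$ and $\sigma^Q$. By (6), $\sigma^P_e=\sigma^Q_e$ wherever $|L_e|>h$.

For $\sigma\in\{\pm1\}^{\mathcal E}$, let $\mathcal L_\sigma$ consist of the functions $\sigma_eL_e$ and the *walls* $u_i-\alpha_i$ and $\alpha_i+\ell-u_i$. It has at most $2s^2$ members. Define
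$$\Pi_t=\{u\in\mathbb R^s:L(u)\ge-t\text{ for all }L\in\mathcal L_\sigma\},\qquad\delta(\sigma)=\max_u\min_{L\in\mathcal L_\sigma}L(u).$$
Then $Q(\sigma)=\ell^{-s}\operatorname{vol}\Pi_0$. With the convention $u_0=0$, every $L\in\mathcal L_\sigma$ has the form $c_L+u_i-u_j$. We regard it as an arc $i\to j$ on the vertex set $\{0,\dots,s\}$.

*Step 1: the first-order term cancels.* Fix $\sigma$ and put $t=2h$. Let $\mathcal N$ be the set of $u\in\Pi_t$ at which at least two members of $\mathcal L_\sigma$ satisfy $|L|\le t$. We claim that
$$|P(\sigma)-Q(\sigma)|\le s^2\ell^{-s}\operatorname{vol}\mathcal N. \tag{8}$$

For $e=(i,j)$, let $\Delta_e=\mathbf 1[\sigma^P_e=\sigma_e]-\mathbf 1[\sigma^Q_e=\sigma_e]$. Obtain $u^e$ from $u$ by replacing $u_i$ with $\bar u_i=h\lfloor u_i/h\rfloor$ and $u_j$ with $\bar u_i+\rho-k_e$. Let $\chi_e(u)$ indicate that all members of $\mathcal L_\sigma$ other than $\sigma_eL_e$ are nonnegative at $u^e$.

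The function $\chi_e$ does not depend on $u_j$, and it depends on $u_i$ only through $\bar u_i$. Also $\int\Delta_e\,du_j=\sigma_e(a(u_i)-\rho)$, which integrates to zero over each period. Hence $\int\Delta_e\chi_e=0$. It follows that $\ell^s(P(\sigma)-Q(\sigma))$ is the integral of
$$\Xi=\mathbf 1_I\big(\mathbf 1[\sigma^P=\sigma]-\mathbf 1[\sigma^Q=\sigma]\big)-\sum_e\Delta_e\chi_e .$$

Where $\Delta_e\ne0$, passing from $u$ to $u^e$ moves $u_i$ and $u_j$ by at most $t$. Every other member of $\mathcal L_\sigma$ involves at most one of these two variables, so it changes by at most $t$. There are two consequences.

- If some $L(u)<-t$, then every term of $\Xi(u)$ vanishes.
- If all members but at most one exceed $t$, then $\Xi(u)=0$. Indeed, if the exception is $\sigma_eL_e$, both parts of $\Xi$ equal $\Delta_e$. Otherwise both parts vanish.

Thus $\Xi$ is supported on $\mathcal N$. Since $|\Xi|\le1+|\mathcal E|\le s^2$, we obtain (8).

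*Step 2: outcomes with $\delta=\delta(\sigma)\ge t$.* Let $u^*$ attain $\delta$. The midpoint of $u^*$ and any point of $\Pi_t$ lies in $\Pi_0$, so $\operatorname{vol}\Pi_t\le2^s\operatorname{vol}\Pi_0$.

Fix distinct $L,L'\in\mathcal L_\sigma$ and let $\mathcal N'=\{u\in\Pi_t:|L|,|L'|\le t\}$. If $L,L'$ are the two walls of one variable, this set is empty because $2t<\ell$. Otherwise their arcs form a forest with two edges. So there are $z,z'\in\{0,\pm1\}^s$ at which the linear parts of $(L,L')$ equal $(1,0)$ and $(0,1)$.

For integers $0\le k,k'\le\delta/(12t)$, the point $y=u^*+3t(kz+k'z')$ lies in $\Pi_0$. By convexity the sets $(\mathcal N'+y)/2$ lie in $\Pi_t$. They are disjoint, as the values of $(L,L')$ show. Hence $\operatorname{vol}\mathcal N'\le4^s(12t/\delta)^2\operatorname{vol}\Pi_0$. Summing over $L,L'$ in (8) gives
$$|P(\sigma)-Q(\sigma)|\le C^s(h/\delta)^2Q(\sigma). \tag{9}$$

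*Step 3: small $\delta$ is rare.* We claim that
$$P(\delta<x)+Q(\delta<x)\le C^s(x/\ell)^5\qquad\text{for }x\ge2h. \tag{10}$$
We may assume $x\le\ell/100$. We treat $P$; the argument for $Q$ is the same with the identity for $\varphi$ and $\rho$ for $r$.

Let $u\in I$ and $\sigma=\sigma^P(u)$, so that $u\in\Pi_h$. If $\delta(\sigma)<x$, the system $u_j-u_i\le c_L-x$, $L\in\mathcal L_\sigma$, has no solution. A system of difference constraints is infeasible exactly when its constraint graph has a negative cycle [9, Section 24.4]. So there is a simple directed cycle, of length $g\le s+1$, along which
$$c:=\sum c_L=\sum L(u)<gx.$$
Every term $L(u)$ is at least $-h$. Hence $|c|\le gx$, and $|L(u)|\le4sx$ on the cycle.

Suppose $g\le5$, so that $|c|<\ell/12$. Call the arcs $\sigma_eL_e$ *pair arcs*, and let $f$ be the sum of their signs $\sigma_e$ on the cycle. Then $c\in f\rho+\ell\mathbb Z$ and $|f|\le5$. By (7), this forces $f=0$ and $c=0$.

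The cycle contains a pair arc, since otherwise $c=\ell$. As $f=0$, it contains one of negative sign. The pair arcs form a directed path from some $i$ to some $i'$, with $i=i'$ if the cycle avoids $0$. Along each pair arc, $\varphi(u_\cdot)$ increases by at most $\sigma_e(r-k_e)$, and by strictly less if $\sigma_e=-1$. With the integer $k=-\sum\sigma_ek_e$, we get
$$\varphi(u_{i'})<\varphi(u_i)+k=\varphi(u_i+k).$$
By monotonicity, $k+u_i-u_{i'}>0$. This number is the sum of $L(u)$ over the pair arcs, and the walls are nonnegative at $u$. Hence $c>0$, a contradiction.

Therefore $g\ge6$, and five arcs that form a path satisfy $|L(u)|\le4sx$. The functions $|L|$ do not depend on $\sigma$. For a given path this event has probability at most $(8sx/\ell)^5$, as we see by integrating out one end vertex other than $0$ at a time. There are at most $(2s^2)^5$ paths, which proves (10).

*Step 4: conclusion.* By (9),
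$$H^2(P,Q)\le P(\delta<2h)+Q(\delta<2h)+C^sh^4\,\mathbb E_Q\big[\delta^{-4};\,\delta\ge2h\big].$$
By (10), the first two terms are at most $C^s(h/\ell)^5$. We always have $\delta\le\ell/2$, and the range $2^{-i-1}\ell\le\delta<2^{-i}\ell$ contributes at most $C^s2^{-i}\ell^{-4}$ to the expectation. Summing over $i\ge0$ proves the lemma. ∎

We now prove the theorem. Let $C_2$ be a large constant, to be fixed below. Since $\rho<1/12$, any $\lceil1/\rho\rceil+1$ consecutive integers include one that satisfies the second condition in (7). Since $n\rho^m\ge(19/20)^m$, we can choose $N\in[C_2\nu,2C_2\nu]$ satisfying the first two conditions. If the third fails, then $K^*/K\ge n^{1/4}/C$ and the first assertion is trivial. So we assume (7).

Reveal the cells of all the $U_{ik}$. Their law is the same in both models. Join two nodes in an auxiliary graph if the largest of their $m$ cell distances is within $2\ell$ of $\rho$. For all other pairs, the cells determine adjacency.

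For each component $S$ of the auxiliary graph and each coordinate $k$, form the record of Lemma 4.1 for $(U_{ik})_{i\in S}$. Given the cells, these records are independent. Together with the cells they determine $A$, by the same rule in both models. Let $H^2_{S,k}$ be their conditional squared Hellinger distances.

Whatever the cells of one node are, a second node is joined to it with probability at most
$$10m\ell(2\rho+5\ell)^{m-1}\le \frac{C_0}{C_2n},\qquad C_0=10m3^{m-1}.$$
By counting spanning trees, the expected number of components of size $s$ is at most
$$\binom ns s^{s-2}\Big(\frac{C_0}{C_2n}\Big)^{s-1}\le ne^s(C_0/C_2)^{s-1}.$$
Take $C_2\ge2eC_0C_1^2$. Then $\mathbb E\sum_SC_1^{2|S|}\le Cn$, and Lemma 4.1 gives
$$\mathbb E\sum_{S,k}H^2_{S,k}\le Cn(N/K)^4,\qquad \mathbb E\sum_{S,k}H^4_{S,k}\le Cn(N/K)^8. \tag{11}$$
The first bound yields $\mathrm{TV}_n^2\le C(K^*/K)^4$.

If $\liminf K/K^*>0$, then (7) holds for large $n$, and the two bounds in (11) are $O(1)$ and $o(1)$. So there is a constant $c$ such that, with probability at least $1/2$, we have $\sum H_{S,k}^2\le c$ and every $H^2_{S,k}\le1$. The affinity of the cells and records is then
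$$\mathbb E\prod_{S,k}(1-H^2_{S,k}/2)\ge e^{-c}/2 .$$
Hence $\limsup\mathrm{TV}_n<1$. ∎

### 4.3. Proof of Proposition 3.3

Put $\zeta=h/\rho=\varepsilon/\lambda$. By assumption $\zeta\to0$ and $\lambda\to\infty$. We take $n$ large and ignore null events.

**An exact formula.** Let $S$ be a clique with at least two nodes. Lift the $k$th coordinates $U_{ik}$, $i\in S$, to pairwise close points. Let $u_k<w_k$ be the smallest and the largest, with $u_k\in[0,1)$. We say that the nodes attaining these $2m$ values hold the *roles* of $S$.

The clique lies in the inner box $\prod_k[u_k,w_k]$. Another node is adjacent to all of $S$ exactly when it lies in the outer box $\prod_k(T^-(w_k),T(u_k))$. So $S$ is maximal exactly when it contains every node of the inner box and no node lies between the two boxes. Let $V^-$ and $V^+$ be their volumes.

Suppose $j$ distinct nodes hold the roles. There are $B_{m,j}(n)_j$ ways to assign them. In each coordinate, two of these nodes are at the ends and the other $j-2$ lie in between. Therefore
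$$\mathbb E\kappa_n=\sum_{j=2}^{2m}B_{m,j}(n)_j\int (V^-)^{j-2}(1-V^++V^-)^{n-j}\prod_kdu_k\,dw_k, \tag{12}$$
where the integral is over $0\le u_k<1$ and $u_k<w_k<T(u_k)$. For $T(u)=u+\rho$, the substitution $w_k-u_k=\rho(1-x_k)$ turns (12) into (3).

In one coordinate, write $c^-=w-u$ and $c^+=T(u)-T^-(w)$, and define $(t,z)$ by
$$c^\pm=\rho(1+z\pm t/\lambda).$$
Let $\mathcal M$ be the image of $\nu\,du\,dw$ under this map. Since $c^++c^-=a(u)+a^-(w)$, it is supported on the convex set
$$\Omega=\{(t,z):|z|\le\zeta,\ 0\le t\le\lambda(1+z)\}.$$
The corresponding measure $\mathcal M_0$ for the uniform model is Lebesgue measure on $[0,\lambda]\times\{0\}$.

Put $\Pi_\pm=\prod_k(1+z_k\pm t_k/\lambda)$ and $\Lambda=\lambda(\Pi_+-\Pi_-)$. Since $\nu^m=n\lambda^{m-1}$, (12) becomes
$$\mathbb E\kappa_n=n\lambda^{m-1}\int\Phi_n\,d\mathcal M^{\otimes m},\qquad M_n(p)=n\lambda^{m-1}\int\Phi_n\,d\mathcal M_0^{\otimes m}, \tag{13}$$
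where
$$\Phi_n=\sum_{j=2}^{2m}B_{m,j}\frac{(n)_j}{n^j}\lambda^{j-2m}\,\Pi_-^{\,j-2}\Big(1-\frac\Lambda n\Big)^{n-j}.$$

**Comparison in one coordinate.** For a smooth function $\psi$ on $\Omega$, let $\|\psi\|$ be the supremum of $e^{t/(4m)}|\partial_t^i\partial_z^j\psi|$ over $\Omega$ and $i+j\le2$. We use the same notation for functions of $t$ alone.

**Lemma 4.2.** *The $t$-marginal of $\mathcal M$ has density at most $4$. There is a number $D$ satisfying (5) such that, uniformly in $\psi$ and $\beta\in\mathbb R$,*
$$\Big|\int\psi\,d(\mathcal M-\mathcal M_0)+\frac{\beta D}2\Big|\le C\eta\,\|\psi(\cdot,0)-\beta e^{-2t}\|+o(\eta)\big(\|\psi\|+|\beta|\big).$$

*Proof.* Fill in the jumps of the graph of $T$ with vertical segments. The resulting curve can be written as $x\mapsto(x-b(x),x+b(x))$, where $b$ is $1$-Lipschitz and $h$-periodic. For continuous $g$,
$$\int_0^1g(a)\,du=\int_0^1g(2b)(1-b')\,dx=\int_0^1g(2b)\,dx,$$
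because $g(2b)b'$ is the derivative of a periodic Lipschitz function.

Put $\gamma(\tau)=\nu\{b(\tau/\nu)-\rho/2\}$. This function is $\varepsilon$-periodic, and we write $\langle\cdot\rangle$ for the average in $\tau$ over a period. By (6),
$$|\gamma'|\le1,\qquad|\gamma|\le\varepsilon/2,\qquad\langle\gamma\rangle=0,\qquad\langle\gamma^2\rangle=v\varepsilon^2/4.$$

For almost every $(u,w)$, there are unique $x_1,x_2$ with $w=x_1+b(x_1)$ and $u=x_2-b(x_2)$. Then $T^-(w)=x_1-b(x_1)$ and $T(u)=x_2+b(x_2)$, so $c^\pm=b(x_1)+b(x_2)\pm(x_2-x_1)$. With $\tau=\nu x_1$, this gives
$$t=\nu(x_2-x_1),\qquad z=\frac{\gamma(\tau)+\gamma(\tau+t)}{\lambda}.$$
Changing variables,
$$\int\psi\,d\mathcal M=\int_0^\infty\big\langle\psi(t,z)\,\mathbf 1[t<\lambda(1+z)]\,\mathcal J\big\rangle\,dt,\qquad \mathcal J=(1+\gamma'(\tau))(1-\gamma'(\tau+t)). \tag{14}$$
Since $0\le\mathcal J\le4$, the first assertion follows.

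Let $\hat\gamma_k$ be the Fourier coefficients of $\gamma$, and let $\theta_k=2\pi k/\varepsilon$. Then $\langle\mathcal J\rangle=1-R(t)$, where
$$R(t)=\langle\gamma'(\tau)\gamma'(\tau+t)\rangle=\sum_{k\ne0}\theta_k^2|\hat\gamma_k|^2\cos\theta_kt,\qquad |R|\le1.$$
Define
$$D=2\int_0^\infty e^{-2t}R(t)\,dt=\sum_{k\ne0}|\hat\gamma_k|^2\frac{4\theta_k^2}{4+\theta_k^2}.$$
The bounds (5) follow from $|R|\le1$, from $\sum|\hat\gamma_k|^2=v\varepsilon^2/4$, and from $|\theta_k|\ge2\pi/\varepsilon$.

For a function $\phi$ on $[0,\infty)$, two integrations by parts give $|\int_0^\infty\phi\cos\theta t\,dt|\le C\|\phi\|/\theta^2$. Together with $|R|\le1$, this yields
$$\Big|\int_0^\infty\phi R\,dt\Big|\le C\eta\|\phi\|. \tag{15}$$

Fix a smooth function $\chi$ equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Split $\psi=\psi_1+\psi_2$, where $\psi_1=\chi(t/\lambda)\psi$.

*The part $\psi_1$.* Here the indicator in (14) can be dropped. We claim that replacing $\psi_1(t,z)$ by $\psi_1(t,0)$ costs $o(\eta)\|\psi\|$. If $\varepsilon\ge1$, this is clear from $|z|\le\zeta$. If $\varepsilon<1$, Taylor's formula shows that the cost is
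$$\frac1\lambda\int_0^\infty\partial_z\psi_1(t,0)\,g(t)\,dt+O\Big(\frac{\varepsilon^2}{\lambda^2}\Big)\|\psi\|,\qquad g(t)=\big\langle(\gamma(\tau)+\gamma(\tau+t))\mathcal J\big\rangle.$$
The function $g$ is $\varepsilon$-periodic and bounded by $4\varepsilon$. It has mean zero because $\langle\gamma(1\pm\gamma')\rangle=0$. So $|\int_0^tg|\le4\varepsilon^2$, and integration by parts bounds the cost by $C\varepsilon^2\|\psi\|/\lambda$. This proves the claim, and hence
$$\int\psi_1\,d(\mathcal M-\mathcal M_0)=-\int_0^\infty\psi_1(t,0)R(t)\,dt+o(\eta)\|\psi\|.$$
Now apply (15) to $\phi=\psi_1(\cdot,0)-\beta e^{-2t}$, for which $\|\phi\|\le C\|\psi(\cdot,0)-\beta e^{-2t}\|+o(1)|\beta|$. This gives the stated bound with $\psi_1$ in the integral.

*The part $\psi_2$.* Use the variables $u$ and $c=w-u$. Then
$$(t,z)=\big(\nu(\rho-c)+y,\ y/\lambda\big),\qquad y=\nu\Big\{\frac{a(u)+a^-(u+c)}2-\rho\Big\}.$$
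For each $c$, we have $|y|\le\varepsilon$ and $\int_0^1y\,du=0$. The function $\psi_2$ vanishes when $c>3\rho/4$, and the constraint $c<a(u)$ is automatic for smaller $c$. Hence
$$\int\psi_2\,d(\mathcal M-\mathcal M_0)=\nu\int_0^{3\rho/4}\!\!\int_0^1\Big[\psi_2\big(\nu(\rho-c)+y,\,y/\lambda\big)-\psi_2\big(\nu(\rho-c),0\big)\Big]du\,dc.$$
The function $\psi_2$ and its derivatives up to order two are at most $Ce^{-\lambda/(12m)}\|\psi\|$. If $\varepsilon\ge1$, we use this bound directly. If $\varepsilon<1$, we use Taylor's formula, whose linear term integrates to zero. In both cases the integral is at most $C\lambda e^{-\lambda/(12m)}\eta\|\psi\|=o(\eta)\|\psi\|$. ∎

**The mean.** Write $|t|=\sum_kt_k$. On $\Omega^m$ we have $\Lambda/n\le(3\rho)^m<1/2$ and
$$\Lambda\ge2(1-\zeta)^{m-1}\max_kt_k\ge|t|/m.$$
Both $\Lambda$ and $\Pi_-$ are polynomials in $(t,z)$ with bounded coefficients, and $(1-\Lambda/n)^{n-2m-2}\le e^{-\Lambda/2}$. So $\Phi_n$ and its derivatives up to order two are at most $Ce^{-|t|/(3m)}$.

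For bounded $t$, we have $\Pi_-\to1$ and $\Lambda\to2|t|$ uniformly, together with their $t$-derivatives. Also $B_{m,2m}=1$. It follows that $\Phi_n-e^{-2|t|}$ and its $t$-derivatives up to order two are $o(1)e^{-|t|/(4m)}$, uniformly on $\Omega^m$. In particular, (13) gives $M_n(p)=(2^{-m}+o(1))n\lambda^{m-1}$.

Now replace $\mathcal M_0$ by $\mathcal M$ one coordinate at a time. At step $k$, fix the other coordinates and apply Lemma 4.2 with $\beta=\exp(-2\sum_{l\ne k}t_l)$. The error is $o(\eta)\exp(-\sum_{l\ne k}t_l/(4m))$. It integrates to $o(\eta)$ because the $t$-marginals have bounded densities.

We have $\int e^{-2t}d\mathcal M_0=1/2+o(1)$, and the lemma gives $\int e^{-2t}d\mathcal M=(1-D)/2+o(1)$. Since $D\le\eta$, we obtain
$$\int\Phi_n\,d(\mathcal M^{\otimes m}-\mathcal M_0^{\otimes m})=-\frac D{2^m}\sum_{k=1}^m(1-D)^{k-1}+o(\eta)=\frac{(1-D)^m-1}{2^m}+o(\eta).$$
With (13), this proves the first part of (4).

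**The variance.** The nodes in $\prod_k[u_k,T(u_k))$ form a clique. Hence a maximal clique is determined by the $m$ nodes that attain its minima, and likewise by the $m$ nodes that attain its maxima. This standard property of boxes gives $\kappa_n\le n^m$.

Let $\kappa^{(i)}$ be the count after node $i$ is deleted, and let $d_i$ be the degree of $i$. Each clique counted by $\kappa^{(i)}$ extends to exactly one maximal clique of the full graph, and this map is injective. Its image contains every clique counted by $\kappa_n$ in which $i$ holds no role, since deleting $i$ leaves both boxes of such a clique unchanged. Therefore
$$0\le\kappa_n-\kappa^{(i)}\le2m(1+d_i)^{m-1}.$$

The Efron–Stein inequality [5, Theorem 3.1] states that a function $W$ of independent variables satisfies $\operatorname{Var}W\le\sum_i\mathbb E(W-W_i)^2$ whenever $W_i$ does not depend on the $i$th variable. By (6), $d_i$ is stochastically dominated by a binomial variable with parameters $n$ and $(1+\zeta)^mp$. Since $np\to\infty$, we get $\mathbb E(1+d_i)^{2m-2}\le(1+o(1))(np)^{2m-2}$. This proves the second part of (4). ∎

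### 4.4. Proof of Theorem 3.4

The uniform distribution is $K$-periodic for every $K$, with $\rho=r$. So Proposition 3.3 applies under both hypotheses.

By (6), $\mathbb E[A_{12}\mid U_1]=p(1+O(\zeta))$. Hence
$$\operatorname{Var}\bar A_n\le\frac{2p}{n(n-1)}+\frac4n\operatorname{Var}\mathbb E[A_{12}\mid U_1]=o(p^2/n),$$
and $\bar A_n/p=1+o_P(n^{-1/2})$.

Next we differentiate (3) at $p'\in[p/2,2p]$. Put $q=p'/2^m$ and $\Lambda=nq(\pi_+-\pi_-)$, so that $2nq\max_kx_k\le\Lambda\le n/2$. Then
$$|p'M_n'(p')|\le C\sum_{j=2}^{2m}n(nq)^{j-1}\int_{[0,1]^m}(1+\Lambda)e^{-\Lambda/2}dx\le Cn\lambda^{m-1}.$$
Thus $M_n(\bar A_n)-M_n(p)=o_P(\sqrt n\,\lambda^{m-1})$, and
$$Z_n=(1+o_P(1))W_n+o_P(1),\qquad W_n=\frac{M_n(p)-\kappa_n}{2m\sqrt n\,(np)^{m-1}}.$$
By (4), $\operatorname{Var}W_n\le1+o(1)$. Under $H_0$ we have $\mathbb EW_n=0$, and Chebyshev's inequality proves (i).

Under $H_1$, (5) gives $v\eta/2\le D\le\eta$, and $D\le1-(1-D)^m\le mD$. If $\liminf v>0$, then by (4) the mean of $W_n$ is eventually positive and
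$$\mathbb EW_n=\Theta(\sqrt n\,\eta)=\Theta\Big(\min\big\{\sqrt n,\ (K^*/K)^2\big\}\Big). \tag{16}$$
This tends to infinity when $K/K^*\to0$, which proves (ii). ∎

### 4.5. Proof of Theorem 3.5

Let $P$ and $Q$ be the periodic and uniform laws in $\mathrm{TV}_n$. Since $\rho/r\to1$, the radius $\rho$ also satisfies (2). The two laws have the same $p$, so $W_n$ is the same statistic under both. Its variance is bounded under both laws, and $\mathbb E_QW_n=0$.

By passing to subsequences, we may assume that $K/K^*$ has a limit in $[0,\infty]$. If the limit is $\infty$, then $\mathrm{TV}_n\to0$ by Theorem 3.2. If it is $0$, then $\mathrm{TV}_n\to1$ by (16) and Chebyshev's inequality.

Suppose the limit is positive and finite. Theorem 3.2 gives $\limsup\mathrm{TV}_n<1$. By (16), $\mathbb E_PW_n=\Theta(1)$, and the Cauchy–Schwarz inequality gives
$$(\mathbb E_PW_n-\mathbb E_QW_n)^2\le2\,\mathrm{TV}_n\,\big(\mathbb E_PW_n^2+\mathbb E_QW_n^2\big).$$
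Hence $\liminf\mathrm{TV}_n>0$. Both equivalences follow. ∎
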